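# Optimal Collaborative Classification with Many Classes and Bounded Histories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ items on an online platform belongs to one of $K$ classes and carries a label that is wrong with probability $\delta$. Each user interacts with $S$ items according to Dirichlet class proportions. Maystre et al. (2021) showed that order $N\log N$ users are enough to correct every label. We study platforms with order $N$ users, where some errors are unavoidable. For uniform label noise and known parameters, we prove that belief propagation asymptotically computes the exact posterior marginals, and so minimizes the error rate, whenever $\delta\le c\min\{(\log K)^{-1/2},S^{-12}\}$. This holds for every density of interactions, every Dirichlet concentration and every popularity distribution with finite mean. At higher noise, it holds for equally popular items once the average degree exceeds an explicit bound. Conversely, if $C(\log K)^{-1/2}\le\delta\le 1/10$ and $S\le\sqrt K$, there are platforms on which every local algorithm has error rate at least $0.9\delta$, while exhaustive search reaches $0.1\delta$. For fixed $S$, the noise level below which belief propagation is always optimal is therefore of order $1/\sqrt{\log K}$.

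## 1 INTRODUCTION

Online catalogs contain mislabeled items, and user behavior helps to find them. A podcast tagged as German is suspect if its listeners otherwise play only Spanish shows. Maystre et al. (2021) formalized this as *collaborative classification*. They proved that, in a natural generative model, order $N\log N$ users are necessary and sufficient to correct all $N$ labels.

Their three public datasets are far from that regime. The median item has between two and ten users, popularity is heavily skewed, and there are five to ten classes. Perfect recovery is out of reach, and the theory does not say how many of the remaining errors could be avoided. This leads to our question: On a sparse platform with many classes, when is message passing as accurate as any method, regardless of computational cost?

We consider belief propagation (BP), which for bounded user histories costs as much per iteration as the variational algorithm of Maystre et al., up to a constant factor (Section 3). With many classes, BP can get stuck. Items fail to be corrected because their neighbors are mislabeled, and the neighbors fail for the same reason. Accurate initial labels should prevent this, and we determine how accurate they must be (Section 4).

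We make two contributions, both for uniform noise and known model parameters. First, for a fixed history length, we prove that BP is optimal at *every* density if the noise is below a constant times $1/\sqrt{\log K}$. For equally popular items, we also prove optimality at every informative noise level above an explicit density. Second, we construct platforms that miss both conditions by only a constant factor, and on which all local algorithms are far from optimal. The results identify orders of growth in $K$. We have not optimized the constants or the dependence on the history length.

## 2 RELATED WORK

With two items per user, our model is the symmetric assortative stochastic block model with side information. We write $d$ for its average degree and $\lambda$ for the second eigenvalue of its class transition matrix.

**Two Classes.** Kanade et al. (2016) and Mossel and Xu (2016) asked when side information makes local algorithms optimal. Mossel and Xu proved optimality when the noise is small or the signal is large. Our Theorems 1 and 2 are multiclass counterparts of these two statements. Abbe et al. (2021) enlarged the range using a Bhattacharyya potential, an idea that we adapt in Appendix B.2. Yu and Polyanskiy (2022) settled all parameters. These works concern two classes and pairwise interactions.

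**Many Classes.** Chin and Sly (2020) obtained optimal recovery when $d\lambda^2$ is large. The closest result to ours is that of Gu and Polyanskiy (2023a). They prove uniqueness of the BP fixed point, with or without side information, when $d\lambda^2\ge1+C\max\{\lambda,1/K\}\log K$. They also show that uniqueness can fail below the Kesten–Stigum threshold $d\lambda^2=1$ when side information is weak. Theorem 1 has no condition on $d$ or $\lambda$, and Theorem 2 can reach a factor of order $K/\log K$ below that threshold.

**Hard Phases.** Using the cavity method, Zhang et al. (2014) predicted that enough revealed labels remove the gap between BP and optimal inference. Our results confirm this picture for noisy labels and give the order of the critical noise level. Exhaustive search is known to succeed below the Kesten–Stigum threshold (Banks et al., 2016; Abbe and Sandon, 2018). Theorem 3 uses a first-moment argument of the same kind, carried to second order.

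**Hypergraphs.** Gu and Polyanskiy (2023b) and Gu (2026) study reconstruction thresholds for higher-order interactions with two classes. We study the optimal error rate with any number of classes.

## 3 INTERACTION MODEL

### 3.1 Problem Definition & Model

Fix integers $K,S\ge2$ and reals $\alpha,d>0$ and $0<\delta<1-1/K$. We abbreviate

$$n=S-1,\qquad A=K\alpha,\qquad \theta=1-\frac{\delta K}{K-1}.$$

Each item $j\in[N]$ has an independent uniform class $v_j\in[K]$. Its label $\hat v_j$ equals $v_j$ with probability $1-\delta$ and is otherwise uniform among the other classes. Equivalently, the label is copied with probability $\theta$ and is otherwise uniform on $[K]$. Items also have i.i.d. popularities $\omega_j>0$ with mean one, independent of classes and labels.

There are $M=\lfloor dN/S\rfloor$ users. User $i$ draws proportions $u_i\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ and then $S$ classes independently from $u_i$. For each of these, the user picks an item of that class with probability proportional to its popularity. This defines the bipartite graph $\mathcal G$, with edges $\mathcal E$ and neighborhoods $\mathcal N_i,\mathcal N_j$.

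For $\omega\equiv1$ this is the model of Maystre et al., except that we sample with replacement, which affects $O(1)$ users in expectation. We observe $\mathcal G$ and $\hat{\boldsymbol v}$, and let $N\to\infty$ with all other parameters fixed.

### 3.2 Inference Algorithm

Let $\beta_j(a)=1-\delta$ if $a=\hat v_j$, and $\beta_j(a)=\delta/(K-1)$ otherwise. Suppose that a user's other items send distributions $q_1,\dots,q_n$. The user replies with

$$m(a)=\frac{\mathbf E\big[u_a\prod_l\langle q_l,u\rangle\big]}{\mathbf E\big[\prod_l\langle q_l,u\rangle\big]},\qquad u\sim\mathrm{Dir}(\alpha,\dots,\alpha). \tag{1}$$

By conjugacy, $m(a)=(\alpha+\bar n_a)/(A+n)$, where $\bar n_a$ is the posterior expected number of those items in class $a$. In particular,

$$Km(a)\ge A/(A+n). \tag{2}$$

> **Algorithm 1** BP
>
> 1. Set $q_{j\to i}\leftarrow\beta_j$ for every edge $(i,j)$.
> 2. Repeat $t$ times:
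>    - compute each $m_{i\to j}$ from $\{q_{l\to i}:l\in\mathcal N_i\setminus j\}$ by (1);
>    - set $p_j\propto\beta_j\prod_{i\in\mathcal N_j}m_{i\to j}$ and $q_{j\to i}\propto p_j/m_{i\to j}$.
> 3. Return $p_j^{(t)}=p_j$ and $\bar v_j=\arg\max_a p_j(a)$.

**Running Time.** For $B\subseteq[n]$, let $q_B(a)=\prod_{l\in B}q_l(a)$. Expanding Dirichlet moments over set partitions gives $m(a)\propto\sum_B|B|!\,q_B(a)Z([n]\setminus B)$, where $Z(\varnothing)=1$ and

$$Z(B)=\alpha\sum_{D\subseteq B:\ \min B\in D}(|D|-1)!\,\|q_D\|_1Z(B\setminus D).$$

One iteration thus takes time $O((K2^S+3^S)|\mathcal E|)$, which is $O(K|\mathcal E|)$ for fixed $S$. The algorithm needs $\alpha$ and $\delta$, but not $d$ or the popularities.

## 4 THEORETICAL RESULTS

Full proofs of the theorems are in Appendices A–C. Let $p_j^*$ be the posterior distribution of $v_j$ given $(\mathcal G,\hat{\boldsymbol v})$. We say that **BP is optimal** if there is $C'=C'(K,S,\alpha,\delta)$ such that, for all $t\ge1$,

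$$\limsup_{N\to\infty}\mathbf E\|p_1^{(t)}-p_1^*\|^2\le C'2^{-t}.$$

In that case, the expected error rate of Algorithm 1 asymptotically exceeds that of the best estimator by at most $\sqrt{2C'}\,2^{-t/2}$.

We begin with the key observation, which limits how much one more user can help. Let $\nu_1,\dots,\nu_K$ be mutually absolutely continuous distributions with average $\bar\nu$. Given a random class $v$, let $Y_1,Y_2,\dots$ be i.i.d. from $\nu_v$ and independent of the label $\hat v$. For $f:[K]\to\mathbf R$, put

$$\hat f_k=\mathbf E[f(v)\mid\hat v,Y_1,\dots,Y_k],\qquad F_k=\mathbf E(f(v)-\hat f_k)^2.$$

**Lemma 1** (Value of a user)**.** *For every prior on $v$ and every $k\ge1$,*

$$k(F_{k-1}-F_k)\le\mathbf E\big[(f(v)-\hat f_k)^2\,T_k\big],\qquad T_k=\sum_{i=1}^k\Big(\frac{d\bar\nu}{d\nu_v}(Y_i)-1\Big).$$

*Proof.* Given $k-1$ observations, draw a fake $k$-th observation from $\bar\nu$ and apply $\hat f_k$. This estimator has risk $\mathbf E[(f(v)-\hat f_k)^2\,(d\bar\nu/d\nu_v)(Y_k)]$, which must be at least $F_{k-1}$. Subtract $F_k$ and sum over the $k$ exchangeable positions. □

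Bounding the sharpness of a transition by the size of a score is an old idea (e.g., Chayes et al., 1986). What matters here is to *replace* a user by a fake one. The variance of $T_k$ then measures the information that the users carry, however many they are. That information is $O(\log K)$ as long as the class remains uncertain.

Our first theorem covers all densities.

**Theorem 1.** *There is an absolute constant $c>0$ such that, if*

$$\delta\le c\min\{(\log K)^{-1/2},\,S^{-12}\},$$

*then BP is optimal for all $\alpha$, all $d$ and all popularity distributions with mean one.*

Our second theorem covers all noise levels.

**Theorem 2.** *There is an absolute constant $C$ such that, if $\omega\equiv1$ and*

$$d\ge C\theta^{-2}(K\alpha+1)(\alpha+1)\log(KS/\theta),$$

*then BP is optimal.*

*Sketch of proof.* It suffices to show that revealing the classes of distant items barely changes an item's posterior. We measure a perturbation of a message by how much a further neighbor would help to estimate it. In this norm, Lemma 1 controls the growth of perturbations from one generation to the next. At low noise, the growth factor is $O(\delta\sqrt{\log K}+\delta^{1/4})$, uniformly in $d$. Users who concentrate on very few classes need a second norm, which yields a bound independent of $K$. □

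For $S=2$ we have $\lambda=1/(K\alpha+1)$. If also $\alpha\ge1$ and $\theta$ is bounded below, Theorem 2 only needs $d\lambda^2$ of order $(\log K)/K$.

Are the two conditions needed? The next theorem shows that, for fixed $S$, neither can be weakened by more than a constant factor in general. An algorithm is *local* if it classifies each item from its labeled neighborhood of some fixed radius.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $C(\log K)^{-1/2}\le\delta\le1/10$, $S\le\sqrt K$ and $\omega\equiv1$, and set*

$$d=2\Big(1+\frac{3\delta}4\Big)\frac{K\alpha^2\log K}{S-1}.$$

*For all sufficiently large $\alpha$, as $N\to\infty$:*

1. *every local algorithm, including BP with any fixed $t$, has expected error rate at least $0.9\delta-o(1)$;*
2. *an exhaustive search has error rate at most $0.1\delta$ with high probability.*

*Sketch of proof.* Finding the class of a mislabeled item takes a signal-to-noise ratio of $2\log K$, up to a relative window of order $1/\sqrt{\log K}$. A local algorithm loses about a fraction $\delta$ of the signal, because that fraction of the neighbors is unresolved. A joint search also exploits interactions between pairs of mislabeled items and loses only about $\delta/2$. The two thresholds separate once $\delta$ exceeds the window. □

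To summarize, let $\delta^*(K,S)$ be the supremum of the $\delta_0$ such that BP is optimal for all $\delta<\delta_0$, whatever $\alpha$, $d$ and the popularity distribution. Theorems 1 and 3 give, for each fixed $S$ and all large $K$,

$$\frac{c}{\sqrt{\log K}}\le\delta^*(K,S)\le\frac{C}{\sqrt{\log K}}.$$

## 5 CONCLUSION

On sparse platforms with bounded histories, BP extracts all the available information about each item when the uniform label noise is below order $1/\sqrt{\log K}$. That order is sharp.

Three questions remain open. We do not know whether the condition on $S$ in Theorem 1 can be removed. Our proofs use the symmetry between classes, so they do not cover class-conditional noise. Finally, Theorem 3 rules out local algorithms but makes no claim about other efficient algorithms.

## A REDUCTION TO TWO LOCAL INEQUALITIES

From now on, subscripts $a,b$ denote coordinates, and $e_a$ is a standard basis vector.

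### A.1 The Tree

The reduction to a tree follows Mossel et al. (2015) and Mossel and Xu (2016). By the usual Poisson approximation, the first $t$ generations of items around item 1, with their classes and labels, converge in total variation to the following tree.

- The root has a uniform class and a popularity distributed as $\omega_1$. Other items have independent size-biased popularities.
- An item of popularity $\omega$ has $\mathrm{Poisson}(d\omega)$ child users, each with $n$ child items.
- Given the class of a user's parent, the children's classes continue the Pólya urn. After $k$ draws, of which $k_a$ have class $a$, the next has class $a$ with probability $(\alpha+k_a)/(A+k)$.

The shape of the tree is independent of the classes. On the tree, $p^{(t)}$ is the root's posterior given the labels. Let $p^{(t,+)}$ be its posterior given also the classes in generation $t$. We call the items of that generation *leaves*.

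In the finite model, reveal all popularities and all classes outside generations $0,\dots,t-1$. The posterior of the remaining classes is then the tree posterior, reweighted by $\prod_aZ_a^{-N_a}$. Here $Z_a$ is the total popularity of class $a$, and $N_a$ is its number of interactions.

In probability, $Z_a/N\to1/K$ and $N_a/N\to d/K$. Changing the unrevealed classes changes $Z_a$ and $N_a$ by amounts $\Delta Z_a$ and $\Delta N_a$ that are bounded in probability and sum to zero over $a$. Hence $\sum_aN_a\log Z_a$ changes by

$$\sum_a\Delta N_a\log(Z_a/Z_1)+d\sum_a\Delta Z_a+o(1)=o(1).$$

The root's posterior given this extra information is therefore $p^{(t,+)}+o(1)$. The information behind $p^*$ lies between the neighborhood and this enlarged information. By orthogonality of martingale increments,

$$\limsup_N\mathbf E\|p_1^{(t)}-p_1^*\|^2\le\mathbf E\|p^{(t,+)}-p^{(t)}\|^2. \tag{3}$$

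### A.2 Propagation of Perturbations

Reveal the class of each leaf independently with probability $\tau\in[0,1)$. The *data* of a node consist of its subtree with all labels and revealed classes.

Let $\nu_a$ be the law of a user's data given that its parent has class $a$. The user's message satisfies $Km_a=d\nu_a/d\bar\nu$. We use only three facts about this family: it is symmetric under permutations of the classes, it obeys (2), and the data include the labels of the user's children.

Consider two experiments, each with a fixed function $f:[K]\to\mathbf R$.

**Item experiment.** Fix a rate $d'$ and a distribution $m$ satisfying (2). Draw $v\sim m$. Observe its label and the data of $\mathrm{Poisson}(d')$ child users. Let $p$ be the posterior of $v$.

**User experiment.** Fix a distribution $q$. Draw the class $v\sim q$ of one child of a user. Draw the parent's class $v_0$ and the classes of the other $n-1$ children from the urn. Observe the data $D$ of those other children. Let $m$ be the posterior of $v_0$, and let $g_a=\mathbf E[f(v)\mid v_0=a,D]$.

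**Lemma 2.** *Let $Q,Q'$ be nonnegative functions of a distribution and a vector. Suppose that $Q(q,e_b)\le2$, and that $\sum_ap_a^2(f_a-\langle p,f\rangle)^2\le C''Q(p,f)$ for some $C''=C''(K,\alpha)$. Suppose also that in all the experiments above, with any rate $d'=d\omega$ that can occur,*

$$d'\,\mathbf EQ(p,f)\le\rho_1Q'(m,f),\qquad \mathbf EQ'(m,g)\le\rho_2Q(q,f).$$

*If $\rho=n\rho_1\rho_2\le1/2$, then BP is optimal.*

*Proof.* Take an item $j$ with posterior $p$ given its data. For an unrevealed leaf $\ell$ in its subtree, put

$$f^{\ell,b}_a=\mathbf P(v_\ell=b\mid v_j=a,\ \text{data of }j).$$

Let $\Xi_h=\mathbf E\sum_{\ell,b}Q(p,f^{\ell,b})$ for an item $h$ generations above the leaves. Then $\Xi_0\le2K(1-\tau)$.

Suppose that $\ell$ descends from $j$ through a user $i$ and its child $j'$. By the Markov property, the vector $f^{\ell,b}$ at $j$ is the vector $g$ of the user experiment applied to $f^{\ell,b}$ at $j'$. It depends only on the data of $i$.

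By the Mecke formula, the expected sum over the users of $j$ equals $d'$ times the expected contribution of one added user. The other users still number $\mathrm{Poisson}(d')$. Conditioning on the added user's data gives the item experiment and a factor $\rho_1$. For each of that user's $n$ children, conditioning on the child's data then gives the user experiment and a factor $\rho_2$. Thus $\Xi_h\le\rho\,\Xi_{h-1}$.

On a fixed tree, let $R(\tau)$ be the minimum mean squared error in estimating $e_v$ at the root. Differentiating in the reveal probability gives

$$-R'(\tau)=\frac1{1-\tau}\,\mathbf E\sum_{\ell\text{ unrevealed}}\ \sum_b\frac{\sum_ap_a^2\big(f_a^{\ell,b}-\langle p,f^{\ell,b}\rangle\big)^2}{\mathbf P(v_\ell=b\mid\text{data})}.$$

Each denominator is at least $\delta\alpha/(K(A+n))$, by (2) applied to the message entering $\ell$. Average over trees and integrate in $\tau$, using Tonelli's theorem. The right side of (3) equals $\mathbf E[R(0)-R(1)]$, so it is at most $C'\rho^t$. □

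## B PROOFS OF THEOREMS 1 AND 2

We write $d$ for the rate $d'$. The bounds used for Theorem 1 are uniform in this rate, so they cover every popularity distribution. Put

$$\Delta=\frac{\theta}{A+1},\qquad \kappa=\frac{\Delta^2}{1/K+\Delta}\ge\frac{\theta^2}{2(A+1)(\alpha+1)}. \tag{4}$$

A user's first child has label $a$ with probability $\mu_0=(1-\Delta)/K$ if the parent's class is not $a$. This probability is $\mu_0+\Delta$ if the parent's class is $a$.

### B.1 Diverse Users: $A\ge8n^2$

For $v\sim q$ and an observation $Y$, define the *gain* $\Gamma(Y)=\mathrm{Var}(\mathbf E[f(v)\mid Y])$. It can only decrease when $Y$ is degraded. We take $Q'(m,f)=\mathrm{Var}_m(f)$ and $Q=G$, where

$$G(q,f)=\frac1{A+1}\sum_a\frac{q_a^2(f_a-\langle q,f\rangle)^2}{\alpha+q_a}.$$

This choice satisfies the first two requirements of Lemma 2.

**Lemma 3.** *Let $v\sim q$, let $v_1,\dots,v_k$ continue the urn, and let $\hat v_1,\dots,\hat v_k$ be their labels. With $G=G(q,f)$ and $A\ge1$,*

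$$\Gamma(v_1,\dots,v_k)\le k\Big(1+\frac{2k}A\Big)G,\qquad \Gamma(\hat v_1,\dots,\hat v_k)\ge k\Big(1-4\delta-\frac{2k}A\Big)G,\qquad \Gamma(\hat v_1)\ge\frac{\theta^2G}2.$$

*Proof.* Center $f$ under $q$ and put $x_a=q_af_a$, so that $\sum_ax_a=0$.

*Upper bound.* Let $z$ be the vector of class counts of $v_1,\dots,v_k$, and let $\mathbf E_0$ refer to uniform $v$. Relative to that law, the likelihood of $v=a$ is $K(\alpha+z_a)/(A+k)$. Hence

$$\Gamma(v_1,\dots,v_k)=\frac K{A+k}\,\mathbf E_0\frac{\langle x,z\rangle^2}{\alpha+\langle q,z\rangle}.$$

By the urn representation of Blackwell and MacQueen (1973), $z=\sum_rk_re_{b_r}$. The $k_r$ are the table sizes of a Chinese restaurant process with parameter $A$, and the $b_r$ are independent and uniform. Two customers share a table with probability $1/(A+1)$, so $\mathbf E\sum_rk_r^2=k(A+k)/(A+1)$.

Condition on the sizes and put $X_r=k_rx_{b_r}$ and $Y_r=k_rq_{b_r}$. Then $\mathbf EX_r=0$, $\sum_r\mathbf EY_r=k/K$, and

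$$\sigma_r:=\mathbf E\frac{X_r^2}{\alpha+Y_r}\le\frac{k_r^2(A+1)G}K.$$

Expand $(\sum_rX_r)^2/(\alpha+\sum_rY_r)$. The diagonal terms have total expectation at most $\sum_r\sigma_r$.

For a term $r\ne r'$, condition on the other tables. It becomes $\mathbf E[X_rX_{r'}\phi(Y_r+Y_{r'})]$, where $\phi(y)=1/(\alpha'+y)$ and $\alpha'\ge\alpha$. Since the $X$'s are centered, we may replace $\phi(y+y')$ by

$$\phi(y+y')-\phi(y)-\phi(y')+\phi(0)\in\Big[0,\ \frac2\alpha\cdot\frac y{\alpha+y}\cdot\frac{y'}{\alpha+y'}\Big].$$

Cauchy–Schwarz gives $\mathbf E[|X_r|Y_r/(\alpha+Y_r)]\le\sqrt{\sigma_r\mathbf EY_r}$. The off-diagonal terms therefore total at most

$$\frac2\alpha\Big(\sum_r\sqrt{\sigma_r\mathbf EY_r}\Big)^2\le\frac{2k}A\sum_r\sigma_r.$$

Averaging over the table sizes proves the first claim.

*Lower bounds.* Let $h_a=x_a/(\alpha+q_a)$. Since $v_1$ has law $(\alpha+q)/(A+1)$,

$$\mathbf Eh(v_1)=0,\qquad \mathbf Eh(v_1)^2=\mathbf E[f(v)h(v_1)]=G.$$

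Also $\mathbf E[h(v)h(v_1)]=\mathrm{Var}_q(h)/(A+1)\le G$. The urn rule then gives $\mathbf E[h(v_1)h(v_2)]\le2G/(A+2)$.

For an independent uniform class $b$, we have $\mathbf Eh(b)^2\le(1+1/A)G$ and $(\mathbf Eh(b))^2=\langle q,h\rangle^2/A^2\le2G/A$. Each label is a copy with probability $\theta$ and is uniform otherwise, so

$$\mathbf E[f(v)h(\hat v_1)]=\theta G,\qquad \mathbf Eh(\hat v_1)^2\le(1+1/A)G,\qquad \mathbf E[h(\hat v_1)h(\hat v_2)]\le2G/A.$$

For any function $H$ of the observation, $\Gamma\ge2\mathbf E[f(v)H]-\mathbf EH^2$. The choice $H=\sum_lh(\hat v_l)$ gives the second claim, because $\theta\ge1-2\delta$. The choice $H=\theta h(\hat v_1)/2$ gives the third. □

Next, consider the item experiment with a *uniform* prior. Let $r$ be its posterior, and let $T$ be the score of Lemma 1 with a $\mathrm{Poisson}(d)$ number of users. Define

$$\Theta=\mathbf E\big[(1-r_v)|T|\big],\qquad s=\mathbf ET^2=d\,\mathbf E_{\bar\nu}\frac{(Km_a-1)^2}{Km_a}.$$

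**Lemma 4.** *In the item experiment with prior $m$, let $\Gamma_p$ be the gain from one more user's data under the prior $p$. Then $d\,\mathbf E\Gamma_p\le8\Theta\,\mathrm{Var}_m(f)$.*

*Proof.* For $k\sim\mathrm{Poisson}(d)$,

$$d\,\mathbf E\Gamma_p=d\,\mathbf E[F_k-F_{k+1}]=\mathbf E[k(F_{k-1}-F_k)].$$

By Lemma 1 and Jensen's inequality, this is at most $\mathbf E[|T|\sum_bp_b(f_v-f_b)^2]$.

By (2), every coordinate of $m$ is at least $1/(2K)$. Hence $p_b=m_br_b/\langle m,r\rangle\le2Km_br_b$. The law of the data given $v$ does not depend on the prior. By symmetry, $\mathbf E[r_b|T|\mid v=a]=\Theta/(K-1)$ for $b\ne a$. Therefore

$$d\,\mathbf E\Gamma_p\le\frac{2K\Theta}{K-1}\sum_{a,b}m_am_b(f_a-f_b)^2\le8\Theta\,\mathrm{Var}_m(f).\qquad\square$$

**Lemma 5.** *We have $\Theta\le\sqrt{2sKe^{-s/12}}$ and $\Theta\le5\delta\sqrt{\log K}+6\delta^{1/4}$.*

*Proof.* Let $L_a$ be the product of $Km_a$ over the users. Since $Km_a\ge1/2$ and $\mathbf E_{\bar\nu}Km_a=1$,

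$$s\le6d\,\mathbf E_{\bar\nu}\big(\sqrt{Km_a}-1\big)^2=12d\big(1-\mathbf E_{\bar\nu}\sqrt{Km_a}\big).$$

It follows that $\mathbf P(L_a<1\mid v=a)\le\mathbf E[L_a^{-1/2}\mid v=a]\le e^{-s/12}$.

For $b\ne a$, symmetry and Chebyshev's association inequality give

$$\mathbf E_{\bar\nu}\big[Km_b\sqrt{Km_a}\big]=\mathbf E_{\bar\nu}\Big[\frac{K(1-m_a)}{K-1}\sqrt{Km_a}\Big]\le\mathbf E_{\bar\nu}\sqrt{Km_a}.$$

So $\mathbf P(L_a\ge1\mid v=b)\le\mathbf E[L_a^{1/2}\mid v=b]\le e^{-s/12}$ as well.

We can estimate $v$ either by its label or by the unique $a$ with $L_a\ge1$. The Bayes error is thus at most $\min\{\delta,Ke^{-s/12}\}$. Moreover, $\mathbf E(1-r_v)=1-\mathbf E\|r\|^2$ is at most twice the Bayes error. By Cauchy–Schwarz,

$$\Theta\le\sqrt{2s\min\{\delta,Ke^{-s/12}\}}. \tag{5}$$

This proves the first claim.

Checking the label is easier than finding the class. We can either always accept it, or accept it when $L_{\hat v}\ge1$. Hence

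$$\mathbf E[(1-r_v)\mathbf 1\{\hat v=v\}]=\mathbf E[r_{\hat v}(1-r_{\hat v})]\le\mathbf E\min\{r_{\hat v},1-r_{\hat v}\}\le\min\{\delta,e^{-s/12}\}.$$

The event $\hat v\ne v$ is independent of $T$. Splitting $\Theta$ according to this event gives

$$\Theta\le\delta\sqrt s+\sqrt{s\min\{\delta,e^{-s/12}\}}. \tag{6}$$

Use (6) if $s\le24\log K$. Otherwise use (5), where now $Ke^{-s/12}\le e^{-s/24}$. In both cases the second claim follows from

$$s\min\{\delta,e^{-s/24}\}\le\sqrt\delta\,se^{-s/48}\le18\sqrt\delta.\qquad\square$$

In the user experiment, orthogonality of martingale increments gives

$$\mathbf E\,\mathrm{Var}_m(g)=\Gamma(D,v_0)-\Gamma(D)\le\Gamma(v_1,\dots,v_n)-\Gamma(\hat v_1,\dots,\hat v_{n-1}). \tag{7}$$

Indeed, $(D,v_0)$ is a degradation of the $n$ other classes, and $D$ contains $n-1$ labels.

**Theorem 1 when $A\ge8n^2$.** We may assume $\delta\le1/(16n)$. By (7) and Lemma 3,

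$$\mathbf E\,\mathrm{Var}_m(g)\le(1+4n\delta+4n^2/A)G(q,f)\le2G(q,f).$$

So $\rho_2=2$. Lemma 3 also gives $\Gamma_p\ge nG(p,f)/2$, so Lemma 4 gives $\rho_1=16\Theta/n$. Thus $\rho=32\Theta$. By Lemma 5, this is at most $1/2$ when $c$ is small.

**Theorem 2 when $A\ge8n^2$.** Dropping the last term of (7) gives $\rho_2=2n$. The bound $\Gamma_p\ge\theta^2G(p,f)/2$ gives $\rho_1=16\Theta/\theta^2$.

The ratio $s/d$ is the $\chi^2$-divergence of $\bar\nu$ from $\nu_a$. Apply data processing to the event that the first child has label $a$. This yields $s\ge d\kappa/4$, and so $s\ge(C/8)\log(KS/\theta)$ by (4). For large $C$,

$$\rho\le32n^2\theta^{-2}\sqrt{2sKe^{-s/12}}\le1/2.$$

### B.2 Focused Users: $A<8n^2$

Messages can now have coordinates far below $1/K$, and these need extra weight. Let $w(x)=x+\sqrt{x/K}$, and take $Q=Q'=W$, where

$$W(q,f)=\min_{z\in\mathbf R}\sum_aw(q_a)(f_a-z)^2.$$

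Since $W(q,f)\ge\mathrm{Var}_q(f)$ and $w\le2$ on $[0,1]$, the first two requirements of Lemma 2 hold.

**Lemma 6.** *In the user experiment, $\mathbf EW(m,g)\le2\sqrt n\,W(q,f)$.*

*Proof.* Shift $f$ so that $W(q,f)=\sum_bw(q_b)f_b^2$. Let $P_{ab}=\mathbf P(v_0=a,v=b\mid D)$. By Jensen's inequality,

$$W(m,g)\le\sum_bf_b^2\sum_aP_{ab}\Big(1+\frac1{\sqrt{Km_a}}\Big).$$

We have $\mathbf EP_{ab}=q_b(\alpha+\mathbf 1\{a=b\})/(A+1)$, which sums over $a$ to $q_b$.

For $a=b$, the bound $P_{bb}\le m_b$ gives $\mathbf E[P_{bb}/\sqrt{Km_b}]\le\mathbf E\sqrt{P_{bb}/K}\le\sqrt{q_b/K}$. For $a\ne b$, (2) gives

$$\sum_{a\ne b}\mathbf E\frac{P_{ab}}{\sqrt{Km_a}}\le q_b\frac{\sqrt{A(A+n)}}{A+1}\le\sqrt n\,q_b.$$

The expected coefficient of $f_b^2$ is therefore at most $(1+\sqrt n)w(q_b)$. □

**Lemma 7.** *In the item experiment, $\mathbf EW(p,f)\le10\sqrt\varepsilon\,W(m,f)$, where*

$$\varepsilon=\min\{2\delta,\ 3\Delta^{-1}e^{-d\kappa/16}\}.$$

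*Proof.* For each $a$, we first find an observable event $E$ with

$$\mathbf P(E^c\mid v=a)\le\varepsilon,\qquad \mathbf P(E\mid v=b)\le\varepsilon/K\quad(b\ne a).$$

The event $\{\hat v=a\}$ achieves the first value in the minimum.

For the second, let $X$ count the users whose first child has label $a$. Take $E=\{X\ge x_0\}$ with $x_0=d(\mu_0+\Delta/2)$. If $v=a$, the Poisson lower tail gives $\mathbf P(E^c)\le e^{-d\kappa/8}$. If $v=b$, size-biasing and a Chernoff bound with parameter $\Delta/(4(1/K+\Delta))$ give

$$\mathbf P(E)\le\frac{d\mu_0}{x_0}\mathbf P(X\ge x_0-1)\le\frac2{K\Delta}\,e^{1/4}e^{-d\kappa/16}.$$

With such an event, $\mathbf E[p_a\mathbf 1_{E^c}]\le\min\{1,\varepsilon\}m_a$ and $\mathbf E[(1-p_a)\mathbf 1_E]\le\varepsilon/K$. Splitting on $E$ and using Cauchy–Schwarz,

$$\mathbf E\big[p_a\sqrt{1-p_a}\big]\le\sqrt\varepsilon\,w(m_a),\qquad \mathbf E\sqrt{p_a(1-p_a)}\le2\sqrt{\varepsilon m_a}. \tag{8}$$

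Shift $f$ so that $W(m,f)=\sum_aw(m_a)f_a^2$. In the definition of $W(p,f)$, choose $z=f_b$ with probability $p_b$. Since $\sum_{a\ne b}w(p_a)\le2\sqrt{1-p_b}$,

$$W(p,f)\le2\sum_{a\ne b}p_bw(p_a)(f_a^2+f_b^2)\le\sum_af_a^2\Big(6p_a\sqrt{1-p_a}+2\sqrt{p_a(1-p_a)/K}\Big).$$

Take expectations and apply (8). □

The two lemmas give $\rho=20n^{3/2}d\sqrt\varepsilon$. Since $A<8n^2$, (4) gives $\Delta^{-1}=O(S^2/\theta)$ and $\kappa^{-1}=O(S^4/\theta^2)$, with absolute implied constants.

**Theorem 1 when $A<8n^2$.** We may assume $\theta\ge1/2$. Use the first bound on $\varepsilon$ if $d\kappa\le64\log(S/\delta)$, and the second otherwise. Uniformly in $d$,

$$\rho=O\big(S^{11/2}\sqrt\delta\log(S/\delta)\big).$$

This is at most $1/2$ when $\delta\le cS^{-12}$ and $c$ is small.

**Theorem 2 when $A<8n^2$.** The second bound on $\varepsilon$ gives

$$\rho=O\big(S^{13/2}\theta^{-5/2}\,d\kappa\,e^{-d\kappa/32}\big).$$

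By (4), $d\kappa\ge(C/2)\log(KS/\theta)$. Hence $\rho\le1/2$ when $C$ is large.

In all four cases Lemma 2 applies. This proves Theorems 1 and 2. □

## C PROOF OF THEOREM 3

Put $L=\log K$ and $\gamma=2(1+3\delta/4)L$, so that $d=\gamma K\alpha^2/n$. The hypotheses give $L\delta^2\ge C^2$. In particular, $K$ is large when $C$ is. We keep $K,S,\delta$ fixed.

### C.1 Local Algorithms

Let $\eta_t$ be the Bayes error on the tree given $t$ generations of labels. By local convergence, it suffices to prove $\eta_t\ge0.9\delta$ for all $t$. We have $\eta_0=\delta$, and we proceed by induction.

Let $q$ be the posterior given $t$ generations. By symmetry, its covariance is $\mu(I-\mathbf 1\mathbf 1^\top/K)/K$, where

$$\mu=\frac{K\,\mathbf E\|q\|^2-1}{K-1}\le\mathbf E\|q\|^2\le1-\eta_t\le1-0.9\delta.$$

As $\alpha\to\infty$, uniformly in the incoming messages, (1) gives

$$Km_a=1+\alpha^{-1}\sum_{l=1}^n(q_{l,a}-1/K)+O(\alpha^{-2}).$$

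Under $\bar\nu$, the $q_l$ are asymptotically independent, and $\mathbf E_{\bar\nu}Km_a=1$ exactly. By Lindeberg's theorem, the vector $(\log L_a)_a$ from the proof of Lemma 5 is asymptotically normal. Its covariance is $\gamma\mu(I-\mathbf 1\mathbf 1^\top/K)$, and its mean is minus half the diagonal of that matrix.

By Le Cam's third lemma, $\eta_{t+1}$ is within $o(1)$ of the Bayes error from observing $\hat v$ and $\sqrt{\gamma\mu}\,e_v+Z$, where $Z\sim\mathcal N(0,I_K)$. This argument applies along any sequence of symmetric message laws for which $\mu$ converges. The $o(1)$ is therefore uniform in $t$.

In the Gaussian problem, reveal also whether the label is wrong. If it is, the class is uniform on $K-1$ values, and the best rule picks the largest of those coordinates. The error is therefore at least

$$\delta\,\mathbf P\Big(\sqrt{\gamma\mu}+Z_1<\max_{2\le a\le K-1}Z_a\Big).$$

We have $\gamma\mu\le2L(1-0.15\delta)$, so $\sqrt{2L}-\sqrt{\gamma\mu}\ge0.1C$. The maximum minus $\sqrt{2L}$ tends to zero in probability as $K$ grows. For large $C$, the displayed probability is thus at least $0.95$. For large $\alpha$, we get $\eta_{t+1}\ge0.9\delta$.

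### C.2 Exhaustive Search

Call a labeling $\boldsymbol v'$ *admissible* if the empirical distribution of $(v'_j,\hat v_j)$ is entrywise within $N^{-1/4}$ of the law of $(v_1,\hat v_1)$. The estimator maximizes, over admissible labelings,

$$X(\boldsymbol v')=\sum_{i}\ \sum_{\text{pairs }j,j'\text{ drawn by }i}\big(\mathbf 1\{v'_j=v'_{j'}\}-1/K\big).$$

The true labeling is admissible with high probability. Condition on such a pair $(\boldsymbol v,\hat{\boldsymbol v})$, so that the users are i.i.d. Below we omit errors that vanish, uniformly over labelings, when $N\to\infty$ and then $\alpha\to\infty$. The final inequality has a fixed margin that absorbs them.

**Types.** Fix an admissible $\boldsymbol v'$ whose error set $B=\{j:v'_j\ne v_j\}$ has size $\epsilon N\ge\delta N/10$. Its *type* is the empirical distribution of $(v_j,\hat v_j,v'_j)$. There are polynomially many types.

Let $\pi_{ab}$ be the fraction of class $a$ that $\boldsymbol v'$ assigns to $b$. Define

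$$\epsilon_a=1-\pi_{aa},\qquad V=\frac1K\sum_a(2\epsilon_a-\epsilon_a^2),\qquad R=\frac1K\sum_{a\ne b}\pi_{ab}^2.$$

Let $xN$ items of $B$ have a wrong label, and let $zN$ have a correct one. Both labelings disagree with $\hat{\boldsymbol v}$ equally often. So $zN$ items of $B$ have $v'_j=\hat v_j$, and $xN$ do not. The former are mislabeled, which gives $z\le x\le\delta$ and $x\ge\delta/20$.

Split $\epsilon_a=x_a+z_a$ in the same way. Admissibility gives $x_a,z_a\le\delta$, so $\epsilon_a^2\le\delta x_a+3\delta z_a$. Hence

$$V\ge(2-\delta)x+z\ge\epsilon. \tag{9}$$

Call a cell $(a,b)$ with $a\ne b$ *heavy* if $\pi_{ab}\ge K^{-1/2}$. Each row has at most $\sqrt K$ heavy cells. Let $wN$ be the number of items in heavy cells with $v'_j\ne\hat v_j$. By admissibility of $\boldsymbol v$, at most $2\delta N/\sqrt K$ items in heavy cells have $v'_j=\hat v_j$.

Now $R=N^{-1}\sum_{j\in B}\pi_{v_jv'_j}$, and each summand is at most $2\delta$. It follows that $R\le V$ and

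$$R\le2\delta w+3\delta K^{-1/2}. \tag{10}$$

**Counting.** For a given type, the number of possible sets $B$ is at most $2^{\delta N}\binom N{zN}$. Since $z\log(e/z)\le\delta+z\log(1/\delta)$, this is exponentially smaller than $e^{NH_0}$, where

$$H_0=2\delta+z\log(1/\delta).$$

Given $B$, mark each of its items as equal to its label, as otherwise lying in a heavy cell, or as neither. There are at most $3^{2\delta N}$ markings. The three marks leave at most $1$, $\sqrt K$ and $K$ choices of class, respectively. So the number of labelings of this type is exponentially smaller than $e^{NH_1}$, where

$$H_1=(x-w/2)L+H_0+3\delta.$$

**Mean and Variance.** Let $X_B$ be the part of $X$ that comes from pairs meeting $B$. Then $X(\boldsymbol v)-X(\boldsymbol v')=X_B(\boldsymbol v)-X_B(\boldsymbol v')$.

There are $M\binom S2=N\gamma K\alpha^2/2$ pairs. With probability $1/(A+1)$, a pair is drawn from a common uniform class. Otherwise its classes are independent. Hence

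$$\mathbf E[X_B(\boldsymbol v)-X_B(\boldsymbol v')]=N\gamma\alpha(V-R)/2. \tag{11}$$

As $\alpha\to\infty$, a user's items become independent and uniform. For either labeling, let $\varphi(j,j')$ be the summand of $X_B$. Then $\mathbf E\varphi^2\le V/K+2\epsilon/K^2$.

The conditional mean $\mathbf E[\varphi\mid j]$ is zero for $j\in B$, and equals $(\epsilon_{v_j}-\epsilon)/K$ otherwise. Its variance is at most $\epsilon/K^2$. So one user's contribution has variance

$$\binom S2\Big(\mathrm{Var}\,\varphi+2(S-2)\mathrm{Var}\,\mathbf E[\varphi\mid j]\Big)\le\binom S2\frac VK\Big(1+\frac{2S}K\Big).$$

For large $C$, we have $2S/K\le2/\sqrt K\le\delta/40$. The variance of $X_B$ is then at most $N\gamma\alpha^2V(1+\delta/30)/2$.

Each user contributes at most $S^2$ in absolute value. For large $\alpha$ and $H\in\{H_0,H_1\}$, Bernstein's inequality therefore gives

$$\mathbf P\Big(|X_B-\mathbf EX_B|\ge N\alpha\sqrt{(1+\delta/20)\gamma VH}\Big)\le2e^{-NH}.$$

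**Union Bound.** The variable $X_B(\boldsymbol v)$ depends on $\boldsymbol v'$ only through $B$. We may thus use $H_0$ for it, and $H_1$ for $X_B(\boldsymbol v')$. By (11), with high probability every labeling under consideration with $X(\boldsymbol v')\ge X(\boldsymbol v)$ satisfies

$$\frac{\gamma(V-R)^2}{4V}\le\Big(1+\frac\delta{20}\Big)\big(\sqrt{H_1}+\sqrt{H_0}\big)^2. \tag{12}$$

The left side is at least $\gamma(V-2R)/4$. By (9), (10) and $\delta\le1/10$, this is at least

$$L\Big[\Big(1+\frac\delta5\Big)x+\frac z2-\frac w4-\frac{4\delta}{\sqrt K}\Big].$$

For the right side, use $(\sqrt{H_1}+\sqrt{H_0})^2\le(1+\delta/20)H_1+(1+20/\delta)H_0$. It is then at most

$$L\Big[\Big(1+\frac\delta9\Big)x-\frac w2\Big]+C_0\Big(1+\frac z{\delta^2}\Big)$$

for an absolute constant $C_0$. Since $x\ge\delta/20$ and $L\le\sqrt K$, the left side of (12) minus the right side is at least

$$\frac{L\delta^2}{225}-4-C_0+z\Big(\frac L2-\frac{C_0}{\delta^2}\Big).$$

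This is at least $1$ when $L\delta^2\ge C^2$ and $C$ is large, which contradicts (12). With high probability, no admissible labeling with $\delta N/10$ or more errors scores as high as the truth. The maximizer therefore has error rate at most $0.1\delta$. □
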